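\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\NIG}{\operatorname{NIG}}
\newcommand{\IG}{\operatorname{InvGamma}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\can}{\mathrm{can}}
\newcommand{\Rcan}{\mathcal{R}_{\mathrm{can}}}
\newcommand{\Rs}{\mathcal{R}_{*}}
\newcommand{\Fib}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{Canonical Reduction of the Evidential Variational Autoencoder\\ beyond the Normal--Inverse-Gamma Family}}
\author{Claude}
\date{Autonomous unpublished manuscript}

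\begin{document}
\maketitle

\begin{abstract}
An evidential latent bottleneck draws \((\mu,\sigma^2)\) from a mixing law \(q\) and then draws \(z\sim\Normal(\mu,\sigma^2)\). Wang showed that, among the normal--inverse-gamma (NIG) mixing laws that produce a given Student--\(t\) law with coordinates \((\gamma,\alpha,c)\), exactly one minimizes the forward KL divergence to an NIG prior \(p_0\). Those laws form a single curve in an infinite-dimensional fiber. We minimize the same divergence over the entire fiber.

For every latent law that has a mixing law of finite divergence, the minimizer is unique. It equals \(p_0e^h\) on a strip \(0<\sigma^2<s_*\) and vanishes elsewhere, where \(h\) is a real-analytic solution of the heat equation. It follows that the NIG selector is strictly suboptimal at every Student state other than that of the prior.

We also determine the improvement \(\Delta\) in the minimum. With \(T\) denoting Wang's quotient score and \(X\) a gamma variable of shape and rate \(\alpha\),
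\[
\Delta=\tfrac12\,\E\log\frac{1+T}{X+T}+\log\Bigl(1+\frac{\sqrt\alpha\,T}{1+T}\Bigr)+O(1),
\]
uniformly over all states. The improvement is therefore unbounded. For fixed \(\alpha\) and \(T\to0\), it converges to \(\frac12[\log\alpha-\psi(\alpha)]\), and an explicit law with scale-dependent evidence approaches the minimizer in total variation. Under the optimal mixing law, \(T\) no longer determines the ranking by epistemic fraction. Complete proofs appear in the appendices.
\end{abstract}

\section{Introduction}

The encoder of a variational autoencoder returns a distribution for the latent variable \cite{kingma}. The evidential variant ELVAE \cite{elvae} returns a distribution for the mean and variance of that variable, taken from the NIG family used in evidential regression \cite{amini}. Since the decoder sees only the latent variable, many higher-order distributions reconstruct equally well. The regularizer then decides how much of the latent variance is reported as epistemic. Related observations have been made for evidential regression and classification \cite{meinert,shen}.

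Wang \cite{wang} resolved this ambiguity within the NIG family. The NIG laws with a common latent marginal form a curve, the KL divergence to the prior has a unique and explicit minimizer on that curve, and partial minimization reduces the objective exactly. These results have since been formalized in Lean \cite{manik}, and they are the strongest we know for this problem.

Neither the generative model nor the objective requires the variational law to be NIG. Is the NIG selector still optimal when every mixing law with the same latent marginal may compete, and if not, how much does it lose? We answer both questions with the prior, the decoder and the conditional law of \(z\) unchanged.

Several ingredients are known. Gaussian location--scale mixtures are not identifiable \cite{teicher}. Nguyen and Nguyen \cite{nguyen} describe the ambiguity for compactly supported mixing laws through the heat operator, and select representatives on boundary curves without reference to a prior. We use the same elementary operation of trading variance for randomness in the location. Existence and uniqueness of a KL projection, and the Pythagorean inequality, are due to Csisz\'ar \cite{csiszar}. Approximation by finitely many moment constraints is also standard \cite{borweinlewis}. With infinitely many constraints, however, the usual multiplier formula can fail \cite{borwein}, and the general theory does not estimate the minimum.

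We obtain four results: (1) a description of the support and analytic structure of the minimizer for an arbitrary admissible latent law, with the associated exact reduction; (2) strict improvement on the minimum of \cite{wang} at every state but one; (3) matching upper and lower bounds on that improvement, uniform over the state space, together with its exact small-score limit; and (4) bounds on the optimal epistemic fraction, which show that ranking by \(T\) depends on the NIG restriction. The lower bounds rest on an energy inequality that holds on the whole fiber (Lemma~\ref{lem:energy}).

\section{Latent Bottleneck with Unrestricted Mixing}
\label{sec:fiber}

We treat one latent coordinate and write \(s=\sigma^2\). The law \(\NIG(\gamma,\nu,\alpha,\beta)\) is given by \(s\sim\IG(\alpha,\beta)\) and \(\mu\mid s\sim\Normal(\gamma,s/\nu)\). Fix a prior \(p_0=\NIG(\gamma_0,\nu_0,\alpha_0,\beta_0)\) with \(\nu_0,\alpha_0,\beta_0>0\).

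For a probability law \(q\) on \(\R\times(0,\infty)\), let \(Kq\) be the law of \(z=\mu+\sqrt s\,\epsilon\), where \((\mu,s)\sim q\) and \(\epsilon\sim\Normal(0,1)\) are independent. The \emph{full fiber} of a latent law \(m\) and its reduced regularizer are
\begin{equation}
\Fib(m)=\{q:Kq=m\},\qquad \Rs(m)=\inf_{q\in\Fib(m)}\KL(q\|p_0).
\label{eq:problem}
\end{equation}
We call \(m\) \emph{admissible} if \(\Rs(m)<\infty\).

A \emph{Student state} \((\gamma,\alpha,c)\in\R\times(0,\infty)^2\) denotes the law of \(\gamma+\sqrt w\,\epsilon\) with \(w\sim\IG(\alpha,c)\). The prior induces the state \((\gamma_0,\alpha_0,c_0)\), where \(c_0=\beta_0(1+1/\nu_0)\). Put
\[
\varrho^2=(\gamma-\gamma_0)^2+\frac{2\beta_0}{\nu_0},\qquad
T=\frac{c}{\alpha\varrho^2},\qquad
B=\frac{\nu_0}{2}\Bigl(1+\frac1T\Bigr).
\]
The NIG members of the fiber are \(\NIG(\gamma,\nu,\alpha,c\nu/(1+\nu))\) for \(\nu>0\). By \cite[Theorem~1]{wang}, their divergence from \(p_0\) is uniquely minimized at
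\begin{equation}
\nu_{\can}=B-\alpha_0-\tfrac12+\sqrt{(B-\alpha_0-\tfrac12)^2+2B}.
\label{eq:nucan}
\end{equation}
We denote this member by \(q_{\can}\) and its divergence by \(\Rcan\).

Further members are easy to construct. Let \(a>0\) be any random variable defined jointly with \(w\), and set
\begin{equation}
s=\frac{w}{1+a},\qquad \mu\mid w,a\sim\Normal(\gamma,as).
\label{eq:split}
\end{equation}
Then \(z\mid w,a\sim\Normal(\gamma,w)\), so the law of \((\mu,s)\) lies in the fiber. The NIG curve corresponds to constant \(a=1/\nu\). For a positive variable \(V\) independent of \(w\), let \(q_V\) be the law \eqref{eq:split} with
\begin{equation}
a=V\,\frac{w}{w+\varrho^2}.
\label{eq:qV}
\end{equation}
These laws supply our upper bounds. Our lower bounds apply to all of \(\Fib(m)\), without assuming symmetry or the form \eqref{eq:split}.

\section{Canonical Variational Reduction over the Full Fiber}
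\label{sec:main}

\begin{theorem}[Canonical representative of the full fiber]
\label{thm:full}
For every admissible \(m\), problem \eqref{eq:problem} has a unique minimizer \(q_*\), and
\begin{equation}
\KL(q\|p_0)\ge\Rs(m)+\KL(q\|q_*)\qquad\text{for all }q\in\Fib(m).
\label{eq:pyth}
\end{equation}
There exist \(s_*\in(0,\infty]\) and a real-analytic function \(h\) on \(\R\times(0,s_*)\) such that
\begin{equation}
\frac{dq_*}{dp_0}=e^{h(\mu,s)}\,\mathbf 1_{\{s<s_*\}},\qquad
\partial_sh=\tfrac12\,\partial_\mu^2h .
\label{eq:heat}
\end{equation}
For a Student state, \(s_*=\infty\). The minimizer is an NIG law only if it equals \(p_0\). Consequently,
\[
\Delta:=\Rcan-\Rs\ \ge\ \KL(q_{\can}\|q_*)>0
\qquad\text{whenever }(\gamma,\alpha,c)\ne(\gamma_0,\alpha_0,c_0).
\]
\end{theorem}

The proof is in Appendix~\ref{app:full}. The first sentence of the theorem is an instance of \cite{csiszar}. The representation \eqref{eq:heat} and its consequence for the NIG selector are the new assertions.

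\begin{corollary}[Exact reduction without a parametric restriction]
\label{cor:reduction}
Let \(\mathcal M\) be a class of admissible laws, let \(L:\mathcal M\to\R\) be a reconstruction loss, and let \(\lambda>0\). Then
\[
\inf_{q:\,Kq\in\mathcal M}\bigl\{L(Kq)+\lambda\KL(q\|p_0)\bigr\}
=\inf_{m\in\mathcal M}\bigl\{L(m)+\lambda\Rs(m)\bigr\}.
\]
On Student states, this reduced objective is smaller by \(\lambda\Delta\) than the objective \(L+\lambda\Rcan\) of \cite[Theorem~2]{wang}. If the latter attains its infimum away from the prior state, the new infimum is strictly smaller.
\end{corollary}

When \(L\) is the expected negative log likelihood and \(\lambda=1\), \(\Delta\) is the increase in the evidence lower bound at an unchanged latent law. The next two theorems determine its size. Throughout, \(X\) has the gamma law with shape \(\alpha\) and rate \(\alpha\), and \(\psi\) is the digamma function.

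\begin{theorem}[Uniform determination of the minimum]
\label{thm:uniform}
There is a constant \(C\), depending only on \((\nu_0,\alpha_0)\), such that at every Student state
\begin{equation}
\boxed{\;\left|\,\Delta-\frac12\,\E\log\frac{1+T}{X+T}-\log\Bigl(1+\frac{\sqrt\alpha\,T}{1+T}\Bigr)\right|\le C.\;}
\label{eq:uniform}
\end{equation}
Moreover, if \(V\) is uniform on \([1,2]\), then \(\KL(q_V\|p_0)\le\Rs+C\).
\end{theorem}

\begin{theorem}[Exact small-score limit]
\label{thm:limit}
Fix the prior and \(\alpha>0\), and let \(q^\dagger\) be \(q_V\) with \(V=1/\nu_0\). Along every sequence of states with \(T\to0\),
\[
\Delta\longrightarrow\tfrac12\bigl[\log\alpha-\psi(\alpha)\bigr],
\qquad
\KL(q^\dagger\|p_0)-\Rs\longrightarrow0,
\qquad
\|q^\dagger-q_*\|_{\mathrm{TV}}\longrightarrow0 .
\]
\end{theorem}

Appendices~\ref{app:energy}--\ref{app:limit} prove these two theorems. The limit \(T\to0\) covers both sharply concentrated codes (\(c\to0\)) and codes far from the prior center (\(|\gamma|\to\infty\)).

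\begin{remark}[Scale-dependent evidence]
Under \(q^\dagger\), the evidence is \(1/a=\nu_0(1+\varrho^2/w)\). Its mean is \(2B\), and \(\nu_{\can}\sim2B\) as \(T\to0\). In this regime the NIG selector replaces the asymptotically optimal evidence by its mean, and the limit in Theorem~\ref{thm:limit} is half the resulting Jensen gap for the logarithm.
\end{remark}

\section{Structural Consequences}

\subsection{Cost of the NIG restriction}

Jensen's inequality and the concavity bound \(\log\frac{X+T}{1+T}\ge\frac{\log X}{1+T}\) give
\[
0\le\E\log\frac{1+T}{X+T}\le\log\alpha-\psi(\alpha)\le\frac1\alpha .
\]
For \(\alpha\ge1\), Theorem~\ref{thm:uniform} therefore simplifies to
\[
\Delta=\log\Bigl(1+\frac{\sqrt\alpha\,T}{1+T}\Bigr)+O(1).
\]
On a set of such states, the loss from the NIG restriction is bounded if and only if \(\sqrt\alpha\min(T,1)\) is bounded. In the Gaussian limit, where \(\alpha\to\infty\) with \(\gamma\) and \(c/\alpha\) fixed, the loss is \(\frac12\log\alpha+O(1)\). An NIG law must concentrate \(s\) in this limit, whereas \(q_V\) keeps \(s\) spread out and compensates through \(\mu\).

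\subsection{Variance allocation and ranking}

For \(\alpha>1\), every member of the fiber satisfies \(\E s+\Var(\mu)=c/(\alpha-1)\). Its epistemic fraction is
\[
\Phi(q)=\frac{\Var(\mu)}{\E s+\Var(\mu)} .
\]
The NIG selector gives \(\Phi(q_{\can})=1/(1+\nu_{\can})\). For a fixed prior this is a strictly increasing function of \(T\) alone \cite[Proposition~2]{wang}, and it is asymptotic to \(T/\nu_0\) as \(T\to0\).

\begin{proposition}[Optimal epistemic fraction]
\label{prop:fraction}
Fix the prior and \(\alpha>1\).
\begin{enumerate}
\item[(a)] As \(T\to0\), \(\liminf\Phi(q_*)/\Phi(q_{\can})\ge\alpha/(\alpha-2)\) if \(\alpha>2\). If \(\alpha\le2\), the ratio tends to infinity.
\item[(b)] For each \(k\in(1,\alpha)\), there are \(C_1,C_2>0\) such that all states with this \(\alpha\) and \(T\le1\) satisfy
\[
C_1T^{\alpha-1}\le\Phi(q_*)\le C_2T^{(k-1)/(k+1)} .
\]
\end{enumerate}
\end{proposition}

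\begin{corollary}[Rank reversal]
\label{cor:rank}
For every prior and every \(M>1\), there are two Student states such that the first has the smaller value of \(\Phi(q_{\can})\), while its value of \(\Phi(q_*)\) is more than \(M\) times that of the second.
\end{corollary}

Both statements are proved in Appendix~\ref{app:fraction}.

\section{Discussion and Conclusion}

The prior and the forward KL divergence select a unique higher-order law for every admissible latent law, with no parametric assumption. The selection principle of \cite{wang} thus holds on the full fiber. The selected law is different, however. It is NIG only at the prior, it can lower the objective by an arbitrarily large amount, and it can reverse the ranking by epistemic fraction. The conclusions of \cite{wang} remain correct within the NIG family.

The results have four limitations. First, we have no closed form for \(q_*\) at a general state. The explicit laws \(q_V\) are optimal up to a constant, or asymptotically. Second, the analyticity in Theorem~\ref{thm:full} is in \((\mu,s)\), and we do not claim analytic dependence on \((\gamma,\alpha,c)\). Third, the constant in Theorem~\ref{thm:uniform} is not evaluated. Fourth, as in \cite{wang}, the results concern exact variational families with \(z\mid\mu,s\sim\Normal(\mu,s)\). They do not describe the training of finite networks.

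\appendix

\section{Proof of the Full-Fiber Representation}
\label{app:full}

We use the standard inequality
\begin{equation}
\E_qf\le\KL(q\|p_0)+\log\E_{p_0}e^f\qquad(f\ge0),
\label{eq:DV}
\end{equation}
Pinsker's inequality, and joint lower semicontinuity of \(\KL\) under weak convergence. Write \(\varphi_s\) for the density of \(\Normal(0,s)\).

\subsection{Finitely many constraints}

List as \(f_1,f_2,\dots\) the functions \(e^{-sk^2/2}\cos k\mu\) and \(e^{-sk^2/2}\sin k\mu\) with rational \(k>0\). Their expectations under \(q\) determine the characteristic function of \(Kq\). Hence \(\Fib(m)\) is defined by equations \(\E_qf_j=m_j\), \(j\ge1\). Let \(\Fib_n\) be the set of laws satisfying the first \(n\) equations.

For \(\vartheta\in\R^n\), put \(g_\vartheta=\sum_{j\le n}\vartheta_j(f_j-m_j)\). If \(\vartheta\neq0\), this function is real analytic and not identically zero, so it is nonzero almost everywhere. By admissibility it has mean zero under some law that is absolutely continuous with respect to \(p_0\). Therefore \(p_0(g_\vartheta>0)>0\).

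It follows that the smooth convex function \(\Lambda(\vartheta)=\log\E_{p_0}e^{g_\vartheta}\) tends to infinity along every ray from the origin, and so attains its minimum. At a minimizer, set
\[
h_n=g_\vartheta-\Lambda(\vartheta),\qquad q_n=e^{h_n}p_0,\qquad d_n=-\Lambda(\vartheta)\ge0 .
\]
The equation \(\nabla\Lambda=0\) says that \(q_n\in\Fib_n\). Since \(h_n\) is bounded,
\begin{equation}
\E_qh_n=d_n,\qquad \KL(q\|p_0)=\KL(q\|q_n)+d_n\qquad(q\in\Fib_n).
\label{eq:finite}
\end{equation}
Thus \(d_n=\KL(q_n\|p_0)\le\Rs(m)\), and \(\KL(q_{n'}\|q_n)=d_{n'}-d_n\) for \(n'\ge n\). By Pinsker's inequality, \(q_n\) converges in total variation to a law \(q_*\), which lies in \(\Fib(m)\). Lower semicontinuity gives \(\KL(q_*\|p_0)\le\lim d_n\le\Rs(m)\), so both inequalities are equalities. Passing to the limit in \eqref{eq:finite} gives \eqref{eq:pyth}, and hence uniqueness.

We have \(\E_{p_0}e^{h_n^+}\le2\), and \(\E_qh_n\ge0\) on the fiber. Inequality \eqref{eq:DV} therefore also gives
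\begin{equation}
\E_q|h_n|\le2\,\E_qh_n^+\le2\KL(q\|p_0)+2\log2\qquad(q\in\Fib(m)).
\label{eq:L1}
\end{equation}

\subsection{Compactness of the exponents}

Let \(s_*\) be the essential supremum of \(s\) under \(q_*\). Absolute continuity gives \(q_*(s\ge s_*)=0\). Fix \(0<2\delta<b<s_*\) and a rectangle \(U=[-D,D]\times[b,b']\) with \(q_*(U)>0\).

Draw \((\mu,s)\) from \(q_*\). If it lies in \(U\), replace it by \((\mu+\sqrt{s-t}\,\epsilon',t)\), where \(t\) is uniform on \([\delta,2\delta]\) and \(\epsilon'\) is standard normal, both drawn independently. By Gaussian convolution, the resulting law \(q'\) lies in \(\Fib(m)\). The moved mass has a density on \(\R\times[\delta,2\delta]\), namely
\begin{equation}
g(y,t)=\frac1\delta\int_U\varphi_{s-t}(y-\mu)\,dq_*
\ \ge\ \frac{q_*(U)}{\delta\sqrt{2\pi b'}}\exp\Bigl(-\frac{(|y|+D)^2}{2(b-t)}\Bigr).
\label{eq:glower}
\end{equation}
This density is bounded and has Gaussian tails in \(y\), so its normalization has finite divergence from \(p_0\). The same is true of the unmoved part, if it is nonzero. By convexity, \(\KL(q'\|p_0)<\infty\). Now \eqref{eq:L1} shows that \(\iint|h_n|\,g\) is bounded in \(n\).

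Each \(h_n\) is entire in \((\mu,s)\) and solves the heat equation. For complex \(\mu,s\) with \(\operatorname{Re}s>2\delta\), Gaussian integration gives
\begin{equation}
h_n(\mu,s)=\frac1\delta\int_\delta^{2\delta}\!\int_\R\varphi_{s-t}(\mu-y)\,h_n(y,t)\,dy\,dt .
\label{eq:repr}
\end{equation}
Let \((\mu,s)\) range over a compact subset of \(\mathbb C\times\mathbb D\), where \(\mathbb D\) is the open disc with diameter \((2\delta,b)\). For \(t\in[\delta,2\delta]\), the point \(s\) lies in the open disc with diameter \((t,b)\). Equivalently,
\[
\operatorname{Re}\frac1{s-t}>\frac1{b-t}.
\]
By compactness the difference is bounded away from zero. Comparing the coefficients of \(y^2\) with \eqref{eq:glower} gives \(|\varphi_{s-t}(\mu-y)|\le C'g(y,t)\), with \(C'\) uniform on the compact set. By \eqref{eq:repr}, the \(h_n\) are locally uniformly bounded on \(\mathbb C\times\mathbb D\).

The union of these domains over \(\delta\) and \(b\) contains \(\R\times(0,s_*)\). By Montel's theorem, a subsequence of \(h_n\) converges there locally uniformly, with all derivatives, to a holomorphic solution \(h\) of the heat equation. Since \(e^{h_n}p_0\to q_*\) in total variation, \eqref{eq:heat} follows.

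\subsection{Strict improvement and reduction}

For a Student state, \eqref{eq:pyth} gives \(\KL(q_{\can}\|q_*)<\infty\). As \(q_{\can}\) has a positive density, \(s_*=\infty\).

Suppose that \(q_*\) is NIG. Then \(h=C_0+C_1\log s+P(\mu)/s\) for constants \(C_0,C_1\) and a polynomial \(P\) of degree at most two. The heat equation becomes
\[
\frac{C_1}{s}-\frac{P(\mu)}{s^2}=\frac{P''}{2s}\qquad\text{for all }\mu,s .
\]
Hence \(P=0\) and \(C_1=0\), so \(q_*=p_0\). Thus \(q_{\can}=q_*\) only at the prior state. This completes the proof of Theorem~\ref{thm:full}. Corollary~\ref{cor:reduction} follows by minimizing first over each fiber, on which \(L(Kq)\) is constant.

\section{Energy and Entropy Bounds on a Student Fiber}
\label{app:energy}

In this appendix and the next, \(C\) and \(O(1)\) depend only on \((\nu_0,\alpha_0)\). We write \(H\) for differential entropy and \(\|\cdot\|_2\) for the \(L^2\) norm of a random variable. Put
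\[
\chi(v)=\frac v{1+v},\qquad \tau=\chi(T),\qquad \varsigma=\alpha^{-1}+\alpha^{-1/2}.
\]

\subsection{Normalization}

Replace \((z,\mu,s)\) by \(((z-\gamma)/\varrho,(\mu-\gamma)/\varrho,s/\varrho^2)\). This preserves divergences and \(\Phi\). The latent law becomes that of \(\sqrt w\,\epsilon\) with \(w=T/X\), so \(\E[1/w]=1/T\). Formula \eqref{eq:qV} becomes \(a=V\chi(w)\). The prior density becomes proportional to
\begin{equation}
s^{-\alpha_0-3/2}\exp\Bigl(-\frac{\nu_0}{2s}(1+2\eta\mu+\mu^2)\Bigr),
\qquad \eta=\frac{\gamma-\gamma_0}{\varrho}\in(-1,1).
\label{eq:prior}
\end{equation}
Introduce
\[
\ell=\log s,\qquad x=s^{-1/2},\qquad u=\mu x,\qquad \xi=u\sqrt{1+x^2},\qquad r=s/T .
\]
In the coordinates \((u,\ell)\), the prior density is proportional to \(\exp\{-\alpha_0\ell-\frac{\nu_0}2(x^2+2\eta xu+u^2)\}\).

Let \(q\) be any member of the fiber with finite divergence. Under \(p_0\), a small positive multiple of \(x^2+u^2+|\ell|\) has a finite exponential moment. By \eqref{eq:DV} this quantity is \(q\)-integrable, and so \(H(u,\ell)\) is finite. Up to a term that is constant on the fiber, \(\KL(q\|p_0)\) equals
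\begin{equation}
F(q)=-H(u,\ell)+\alpha_0(\E\ell-\E\log w)+\frac{\nu_0}2S,
\qquad S=\E[x^2+2\eta xu+u^2]-\frac1T .
\label{eq:F}
\end{equation}
We write \(S(q)\) when the law needs to be specified.

Membership in the fiber means that, for all real \(k\),
\begin{equation}
\E[e^{-sk^2/2}\cos k\mu]=\E e^{-wk^2/2},\qquad \E[e^{-sk^2/2}\sin k\mu]=0 .
\label{eq:cf}
\end{equation}
In particular, \(\E e^{-ts}\ge\E e^{-tw}\) for \(t>0\). Integrating against \((1-e^{-t})\,dt/t\) gives
\begin{equation}
\tfrac12\E\log(1+1/s)\ge J:=\tfrac12\E\log(1+1/w).
\label{eq:J}
\end{equation}
For \(k\ge1\), the function \(v\mapsto\E|v+\epsilon|^{2k}\) is even and convex, so it is smallest at zero. This fact and conditional Jensen give, respectively,
\begin{equation}
\E s^k\le\E w^k,\qquad \E|\mu|^{2k}\le\E|z|^{2k}.
\label{eq:moments}
\end{equation}

\subsection{The energy inequality}

\begin{lemma}
\label{lem:energy}
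Let \(\theta=\chi(u^2)\) and \(Q=\theta\,[1+(x-|u|)^2]\). Then \(S\ge\E Q\ge0\).
\end{lemma}

\begin{proof}
Let \(A(u)=\int_0^\infty e^{-k^2/2}\sin ku\,dk\), a rescaled Dawson function. Integration by parts gives \(A'=1-uA\), so \(A(u)=e^{-u^2/2}\int_0^ue^{v^2/2}dv\). For \(u\ge0\),
\[
\frac u{1+u^2}\le A(u)\le u .
\]
The left inequality holds because \(ue^{u^2/2}/(1+u^2)\) has derivative \(e^{u^2/2}(1+u^4)/(1+u^2)^2\le e^{u^2/2}\). Since \(A\) is odd, \(uA(u)\ge\theta\) and \(|u-A(u)|\le\theta|u|\) for all \(u\).

Integrate the two identities in \eqref{eq:cf} over \(k>0\), against \(k\,dk\) and \(dk\) respectively. Fubini's theorem applies because \(\E x^2<\infty\). We obtain
\[
\E[x^2(1-uA(u))]=\frac1T,\qquad \E[xA(u)]=0 .
\]
Therefore
\[
S=\E\bigl[x^2uA(u)+2\eta x(u-A(u))+u^2\bigr]\ge\E\bigl[\theta x^2-2\theta x|u|+u^2\bigr]=\E Q,
\]
where the last step uses \((1-\theta)u^2=\theta\).
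\end{proof}

If \(|\mu|\le\frac12\), then \(|u|\le x/2\). Hence
\begin{equation}
\theta\le4sQ\qquad\text{on }\{|\mu|\le\tfrac12\}.
\label{eq:theta}
\end{equation}

\subsection{Logarithmic moments and Laplace transforms}

\begin{lemma}
\label{lem:logs}
The following bounds hold, the last for every \(t>0\):
\begin{align}
\|\log(1+|\xi|)\|_2&\le C\sqrt{1+S},\label{eq:xi}\\
|\E\ell-\E\log w|&\le C\sqrt{1+S},\label{eq:mean}\\
\|\ell-\E\log w\|_2&\le\varsigma+C\sqrt{1+S},\label{eq:spread}\\
0\le\E e^{-tr}-\E e^{-t/X}&\le CTS/t+4\,\Prob(|z|>\tfrac12).\label{eq:laplace}
\end{align}
\end{lemma}

\begin{proof}
Put \(d=|x-|u||\). If \(|u|\le1\), then \(u^2\le2\theta\) and \(1+x^2\le3(1+d^2)\), so \(\xi^2\le6Q\).

If \(|u|>1\), then \(d^2\le2Q\). Since \(xz=u+\epsilon\), we have \(x\,|1-|z||\le d+|\epsilon|\). Let \(N=\max(1,|1-|z||^{-1})\). Both \(1+x\) and \(1+|u|\) are then at most \(2N(1+d+|\epsilon|)\), and \(1+|\xi|\le(1+x)(1+|u|)\). In either case,
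\[
\log(1+|\xi|)\le C\bigl(1+\sqrt Q+|\epsilon|+\log N\bigr).
\]
The density of \(z\) is symmetric and unimodal, so it is at most one on \(\{|z|\ge\frac12\}\). Elsewhere \(N\le2\). Thus \(\|\log N\|_2\le C\), and Lemma~\ref{lem:energy} gives \eqref{eq:xi}.

Next, \(\ell=\log z^2-\log[(u+\epsilon)^2]\). The variable \(\epsilon\) is independent of \(u\) and has a bounded density, and \(|u|\le|\xi|\). Hence
\[
\|\log[(u+\epsilon)^2]\|_2\le C\bigl(1+\|\log(1+|u|)\|_2\bigr)\le C\sqrt{1+S}.
\]
Also, \(\log z^2\) has the law of \(\log w+\log\epsilon^2\), and \(\Var(\log w)=\psi'(\alpha)\le\alpha^{-1}+\alpha^{-2}\le\varsigma^2\). This proves \eqref{eq:mean} and \eqref{eq:spread}.

By \eqref{eq:cf}, the difference in \eqref{eq:laplace} equals \(\E[e^{-tr}(1-\cos(\mu\sqrt{2t/T}))]\). We have
\[
1-\cos(\mu\sqrt{2t/T})\le\min(2,tru^2)\le2(2+tr)\theta .
\]
On \(\{|\mu|\le\frac12\}\), \eqref{eq:theta} bounds the integrand by \(8TQ\,r(2+tr)e^{-tr}\le CTQ/t\). On the complement it is at most two. Finally, \(\Prob(|\mu|>\frac12)\le2\Prob(|z|>\frac12)\) by the symmetry of \(\epsilon\).
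\end{proof}

\subsection{Entropy of the scale}

\begin{lemma}
\label{lem:scale}
\(H(\ell)\le\log(\varsigma+\tau)+C\sqrt{1+S}\).
\end{lemma}

\begin{proof}
We use the maximum-entropy bound \(H(Y)\le\log(2e\,\E|Y-y_0|)\), valid for any constant \(y_0\). If \(\alpha\le4\) or \(T\ge1\), then \(\varsigma+\tau\ge\frac12\) and the claim follows from \eqref{eq:spread}.

Suppose that \(\alpha>4\) and \(T<1\), and put \(k=\sqrt\alpha<\alpha/2\). By \eqref{eq:moments} and \(\psi(v)\ge\log v-1/v\),
\[
\log\E r^k\le\log\E X^{-k}=\int_0^k[\log\alpha-\psi(\alpha-t)]\,dt
\le\int_0^k\frac{t+1}{\alpha-t}\,dt\le2 .
\]
Since \(r^k\ge k(r-1)^+\), it follows that \(\E(r-1)^+\le e^2/\sqrt\alpha\).

The map \(v\mapsto e^{-1/v}\) is \(1\)-Lipschitz on \((0,\infty)\), so \(\E e^{-1/X}\le e^{-1}+\alpha^{-1/2}\). Also, \(\Prob(|z|>\frac12)\le4\E w\le CT\). The inequality \(1-r\le e\,(e^{-r}-e^{-1})\) and \eqref{eq:laplace} with \(t=1\) now give
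\[
\E|r-1|=\E(1-r)+2\E(r-1)^+\le C(\varsigma+\tau)(1+S).
\]
Thus \(H(r)\le\log(\varsigma+\tau)+C\sqrt{1+S}\). To finish, note that \(H(\ell)=H(r)-\E\log r\), and that \(\E\log r\ge-C\sqrt{1+S}\) by \eqref{eq:mean} and \(\E\log X\le0\).
\end{proof}

\section{Proof of the Uniform Estimate}
\label{app:uniform}

\subsection{Lower bound}

A change of variables and \eqref{eq:J} give
\begin{equation}
H(u,\ell)=H(\xi,\ell)-\tfrac12\E\log(1+1/s)\le H(\xi,\ell)-J .
\label{eq:change}
\end{equation}
Comparison with the density \(\frac12(1+|\xi|)^{-2}\) gives \(H(\xi)\le\log2+2\E\log(1+|\xi|)\). Using \(H(\xi,\ell)\le H(\xi)+H(\ell)\) and Lemmas~\ref{lem:logs} and~\ref{lem:scale} in \eqref{eq:F}, we obtain
\[
F(q)\ge J-\log(\varsigma+\tau)+\frac{\nu_0}2S-C\sqrt{1+S}.
\]
The linear term absorbs the square root. Hence, for every \(q\) of finite divergence in the fiber,
\begin{equation}
F(q)\ge J-\log(\varsigma+\tau)+\frac{\nu_0}4S-C .
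\label{eq:lower}
\end{equation}

\subsection{Upper bound}

Under \eqref{eq:split}, \(u\mid w,a\sim\Normal(0,a)\) and \(\ell=\log w-\log(1+a)\). Therefore
\begin{equation}
S=\E[a(1+1/w)],\qquad \E\ell-\E\log w=-\E\log(1+a).
\label{eq:Ssplit}
\end{equation}
For \(a=V\chi(w)\), this gives \(S=\E V\). Differentiation gives
\begin{equation}
\frac{\partial\ell}{\partial\log w}=\frac{1+V\chi(w)^2}{1+V\chi(w)},\qquad
\frac{\partial\ell}{\partial V}=-\frac{\chi(w)}{1+V\chi(w)} .
\label{eq:jac}
\end{equation}
Also \(\E\log\chi(w)=-2J\ge\log\tau\), by Jensen's inequality.

Let \(V\) be uniform on \([1,2]\). Conditioning does not increase entropy, so
\begin{align*}
H(u\mid\ell)&\ge H(u\mid w,V)=\tfrac12\E\log(2\pi ea)\ge-J,\\
H(\ell)&\ge H(\ell\mid V)\ge H(\log X)-\log3,\\
H(\ell)&\ge H(\ell\mid w)\ge\log\tau-\log3 .
\end{align*}
Moreover,
\begin{equation}
H(\log X)=\log\Gamma(\alpha)+\alpha-\alpha\psi(\alpha)=\log\varsigma+O(1).
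\label{eq:HX}
\end{equation}
Indeed, the middle expression is continuous, equals \(\log(1/\alpha)+1+o(1)\) as \(\alpha\to0\), and equals \(\frac12\log(2\pi e/\alpha)+o(1)\) as \(\alpha\to\infty\). Hence \(H(\ell)\ge\log(\varsigma+\tau)-C\), and \(F(q_V)\le J-\log(\varsigma+\tau)+C\). Together with \eqref{eq:lower}, this proves the assertion about \(q_V\) in Theorem~\ref{thm:uniform}, as well as
\begin{equation}
F(q_*)=J-\log(\varsigma+\tau)+O(1),\qquad S(q_*)\le C .
\label{eq:Fstar}
\end{equation}

\subsection{Comparison with the NIG selector}

On the NIG curve \(a\) is constant, and \(H(u,\ell)=H(\log X)+\frac12\log(2\pi ea)\). Writing \(a=\tau v\) in \eqref{eq:Ssplit} and minimizing over \(v\) gives
\begin{equation}
F(q_{\can})=-H(\log X)-\tfrac12\log\tau+W(\tau),
\label{eq:Fcan}
\end{equation}
where
\[
W(\tau)=\min_{v>0}\Bigl\{\frac{\nu_0v}2-\frac12\log(2\pi ev)-\alpha_0\log(1+\tau v)\Bigr\}.
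\]
We have \(-\infty<W(1)\le W(\tau)\le W(0)=\frac12\log\frac{\nu_0}{2\pi}\). Since \(\log(1+\tau v)\le\tau v\), also \(W(\tau)\to W(0)\) as \(\tau\to0\).

Subtracting \eqref{eq:Fstar} from \eqref{eq:Fcan} and using \eqref{eq:HX},
\[
\Delta=-\tfrac12\log\tau-J+\log(1+\tau/\varsigma)+O(1).
\]
The definitions of \(\tau\) and \(J\) give
\begin{equation}
-\tfrac12\log\tau-J=\tfrac12\E\log\frac{1+T}{X+T}.
\label{eq:jensen}
\end{equation}
Finally, \(\log(1+\tau/\varsigma)\) differs from \(\log(1+\sqrt\alpha\,\tau)\) by at most \(\log2\). For \(\alpha\ge1\) this holds because \(1\le\varsigma\sqrt\alpha\le2\). For \(\alpha<1\), both quantities lie in \([0,\log2]\). This proves \eqref{eq:uniform}.

\section{Proof of the Small-Score Limit}
\label{app:limit}

Fix \(\alpha\) and a sequence of states with \(T_n\to0\). Put \(F_0=W(0)-H(\log X)\).

For \(V=1/\nu_0\), the variable \(\ell\) is a strictly increasing function of \(w\). Equations \eqref{eq:Ssplit} and \eqref{eq:jac} give
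\[
F(q^\dagger)=J+F_0-\E\log\frac{1+V\chi(w)^2}{1+V\chi(w)}-\alpha_0\E\log(1+V\chi(w)).
\]
By bounded convergence, \(F(q^\dagger)-J\to F_0\). We claim that
\begin{equation}
\liminf\,[F(q_*)-J]\ge F_0 .
\label{eq:liminf}
\end{equation}

Let \(\pi_n\) be the law of \((\xi,y)\), with \(y=\log r\), under the \(n\)th minimizer. By \eqref{eq:Fstar}, \eqref{eq:xi} and \eqref{eq:spread}, the variables \(\log(1+|\xi|)\) and \(y\) are bounded in \(L^2\). They are therefore uniformly integrable, and \((\pi_n)\) is tight. Pass to a subsequence that realizes the lower limit in \eqref{eq:liminf} and satisfies \(\pi_n\Rightarrow\pi\). We treat the three terms of \eqref{eq:F} in turn.

First, \eqref{eq:laplace} gives \(\E e^{-tr}\to\E e^{-t/X}\) for every \(t>0\). Under \(\pi\), the variable \(y\) thus has the law of \(-\log X\). Uniform integrability then gives
\[
\E\ell-\E\log w=\E_{\pi_n}y+\E\log X\longrightarrow0 .
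\]

Second, regard \(x=(T_ne^y)^{-1/2}\) and \(u=\xi/\sqrt{1+x^2}\) as functions of \((\xi,y)\). Then
\[
Q=\xi^2\,\frac{1+(x-|u|)^2}{(1+u^2)(1+x^2)}\longrightarrow\xi^2
\]
locally uniformly. Lemma~\ref{lem:energy} and Fatou's lemma give \(\E_\pi\xi^2\le\liminf S<\infty\).

Third, let \(f(\xi,y)=\frac14(1+|\xi|)^{-2}e^{-|y|}\), a probability density. Then \(H(\pi_n)=-\KL(\pi_n\|f)-\E_{\pi_n}\log f\). The expectation converges by uniform integrability, and the divergence is lower semicontinuous. Hence \(\limsup H(\pi_n)\le H(\pi)\), where \(H(\pi)=-\infty\) if \(\KL(\pi\|f)=\infty\). Comparing \(\pi\) with the product of \(\Normal(0,1/\nu_0)\) and the law of \(-\log X\) gives
\[
H(\pi)\le\frac12\log\frac{2\pi}{\nu_0}+\frac{\nu_0}2\E_\pi\xi^2+H(\log X)=\frac{\nu_0}2\E_\pi\xi^2-F_0 .
\]

Since \(H(\xi,\ell)=H(\pi_n)\), inserting these three facts and \eqref{eq:change} in \eqref{eq:F} proves \eqref{eq:liminf}.

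As \(F(q_*)\le F(q^\dagger)\), we conclude that \(F(q^\dagger)-F(q_*)\to0\). By \eqref{eq:pyth}, \(\KL(q^\dagger\|q_*)\to0\), which implies convergence in total variation. Finally, \eqref{eq:Fcan}, \eqref{eq:jensen} and dominated convergence give
\[
\Delta=\tfrac12\E\log\frac{1+T}{X+T}+o(1)\longrightarrow-\tfrac12\E\log X=\tfrac12[\log\alpha-\psi(\alpha)].
\]
This proves Theorem~\ref{thm:limit}.

\section{Proofs for the Variance Allocation}
\label{app:fraction}

Constants may now depend also on \(\alpha\) and \(k\). Expectations involving \((\mu,s)\) are under \(q_*\). In normalized units \(\E\mu=0\), so \(\Phi(q_*)=\E\mu^2/(T\,\E X^{-1})\).

\subsection{The limiting ratio}

Under \(q^\dagger\), the variable \(\mu/T\) converges in law to \(\epsilon'/(\sqrt{\nu_0}X)\), with \(\epsilon'\) an independent standard normal variable. By Theorem~\ref{thm:limit}, the same holds under \(q_*\). Fatou's lemma and \(\Phi(q_{\can})\sim T/\nu_0\) give
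\[
\liminf\frac{\Phi(q_*)}{\Phi(q_{\can})}\ge\frac{\E X^{-2}}{\E X^{-1}} .
\]
The right side equals \(\alpha/(\alpha-2)\) for \(\alpha>2\) and is infinite for \(1<\alpha\le2\). This is Proposition~\ref{prop:fraction}(a).

\subsection{The upper bound}

Let \(Y=s+\mu^2\), so that \(\mu^2=\theta Y\). By \eqref{eq:moments}, \(\E Y^k\le CT^k\). Let \(0<b\le\frac14\). On \(\{Y\le b\}\), \eqref{eq:theta} gives \(\mu^2\le4b^2Q\). On \(\{Y>b\}\), we have \(\mu^2\le b^{1-k}Y^k\). Lemma~\ref{lem:energy} and \eqref{eq:Fstar} therefore give
\[
\E\mu^2\le C(b^2+b^{1-k}T^k).
\]
The choice \(b=\frac14T^{k/(k+1)}\) proves the upper bound in part (b).

\subsection{The lower bound}

Write \(\chi=\chi(s)\), \(g(s)=\chi^4\) and \(v(s)=\E[\mu^2\mid s]\). Note that
\begin{equation}
0\le g'\le4\chi^2,\qquad g/s\le\chi^2,\qquad g/s^2\le\chi^2\le1 .
\label{eq:g}
\end{equation}
For \(0<t\le\frac18\), perturb \(q_*\) by
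\[
(\mu,s)\longmapsto\bigl(\mu+\sqrt{tg(s)}\,\epsilon',\ s-tg(s)\bigr),
\]
with \(\epsilon'\) an independent standard normal variable. The perturbed law stays in the fiber. The map on \(s\) is an increasing diffeomorphism of \((0,\infty)\).

The entropies \(H(s)\) and \(H(\mu\mid s)\) are finite, because \(\E s\) and \(\E\mu^2\) bound them above and their sum is finite. The first changes by \(\E\log(1-tg')\ge-8t\,\E\chi^2\).

For the second we use the entropy power inequality \cite[Section~17.7]{cover}. It states that \(e^{2H(Y_1+Y_2)}\ge e^{2H(Y_1)}+e^{2H(Y_2)}\) for independent real variables with densities and finite variances. Apply it conditionally on each value of \(s\), where the conditional entropy of \(\mu\) is at most \(\frac12\log(2\pi e\,v(s))\). It shows that \(H(\mu\mid s)\) increases by at least \(\frac12\E\log(1+tg/v)\).

Put \(P=1+2\eta\mu+\mu^2\), so that \(0<P\le2(1+\mu^2)\). The perturbation decreases \(\log s\). By \eqref{eq:prior} and \eqref{eq:g}, it therefore increases \(\E[-\log p_0]\) by at most
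\[
\frac{\nu_0}2\,\E\Bigl[\frac{P+tg}{s-tg}-\frac Ps\Bigr]
=\frac{\nu_0t}2\,\E\frac{g\,(P+s)}{s(s-tg)}\le Ct\,(\E\chi^2+\E\mu^2).
\]
Since \(q_*\) is the minimizer, \(\E\log(1+tg/v)\le Ct(\E\chi^2+\E\mu^2)\). Divide by \(t\) and let \(t\to0\). Fatou's lemma gives \(\E[g/v]\le C(\E\chi^2+\E\mu^2)\). By Cauchy--Schwarz,
\[
(\E\chi^2)^2\le\E[g/v]\;\E\mu^2\le C(\E\chi^2+\E\mu^2)\,\E\mu^2,
\]
and hence \(\E\chi^2\le C\,\E\mu^2\). Markov's inequality now yields
\[
\Prob(|z|>2)\le\Prob(|\mu|>1)+\E\min(1,3s^2)\le\E\mu^2+12\,\E\chi^2\le C\,\E\mu^2 .
\]
The variable \(z/\sqrt T\) is standard Student with \(2\alpha\) degrees of freedom, so \(\Prob(|z|>2)\ge T^\alpha/C\) for \(T\le1\). This proves the lower bound in part (b).

\subsection{Rank reversal}

Take a first state with \(\alpha=5/4\) and score \(T\le\frac12\), and a second with \(\alpha=4\) and score \(2T\). The first has the smaller value of \(\Phi(q_{\can})\). By part (b), its value of \(\Phi(q_*)\) is at least \(C_1T^{1/4}\). By part (b) with \(k=3\), the value for the second is at most \(C_2(2T)^{1/2}\). Letting \(T\to0\) proves Corollary~\ref{cor:rank}.

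\end{document}
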